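# Contractive Diffusion Models without Initialization Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contractive diffusion probabilistic models (CDPMs), introduced by Tang and Zhao, use a forward SDE whose drift pushes every pair of points apart. Their error bounds contain an initialization bias that does not vanish as the time horizon grows. We determine how far nonlinear drifts can reduce this bias. In dimension one, the linear drift is exactly optimal in total variation, and optimal up to an additive constant in Wasserstein distance. In every dimension $d\ge2$, the bias can be made arbitrarily small. For any rate of repulsion, noise schedule and horizon, we construct a smooth repelling drift under which the process forgets its starting point in a given ball, to any accuracy in total variation. This gives a CDPM with a data-independent prior and an error bound whose initialization term is as small as desired. The price is the Lipschitz constant of the score. Under the quantitative contractive condition of Tang and Zhao, the terminal state explains at least a fraction $1/e$ of the variance of the data in every direction, whatever the drift.

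## 1. Introduction

Diffusion probabilistic models (DPMs) [6, 17] generate samples by reversing a noising process. The reversal starts from a prior that does not depend on the data, so the noising process is meant to forget where it began. The usual designs achieve this with a confining drift or with a large amount of noise.

Tang and Zhao [19] proposed a repelling drift, so that the backward process damps score matching errors. They call the model $dX_t=b(t,X_t)\,dt+\sigma(t)\,dB_t$ a *contractive DPM* (CDPM) if
$$
(x-x')\cdot\big(b(t,x)-b(t,x')\big)\ge r(t)\,|x-x'|^2 \quad\text{for all } t,x,x', \tag{1.1}
$$
with $r>0$. They point out that the cost is an initialization bias. In their bound for the contractive VP model [19, Theorem 3], the initialization term does not tend to zero as $T\to\infty$. Their examples all have linear drifts, but their definition and their general theory allow nonlinear ones. This leaves a question:

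$$\textit{Can a diffusion with a repelling drift forget the data?}$$

There are two reasons to expect that it cannot. If the inequality in (1.1) is reversed, reflection coupling [13] shows that the linear drift remembers the most, so under (1.1) it ought to remember the least. Also, moving the inputs of a Gaussian channel farther apart never decreases the mutual information [1]. Nevertheless, the answer is:

$$\textit{It can if and only if } d\ge2.$$

Here is the mechanism. A repelling flow can cut space into cells, pull the cells apart, and then act on each one separately. In effect it measures the particle and responds to the outcome, although every outcome stays recorded in the particle's position.

In the plane we measure only the polar angle. Once the particle is known to lie in a thin sector, a repelling flow can slide it towards the apex, provided that it widens the sector at the same time. The Itô drift $1/(2\rho)$ of the radius $\rho$ keeps the particle off the apex, so all radii pile up near zero. The recorded angles do depend on the radius, through their diffusivity. However, if we take $n$ readings, each reveals only $o(1/n)$ in relative entropy. The radius is therefore erased and almost no record of it remains.

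Our contributions are as follows.

**Methodology**: We show how to implement measurement and feedback with smooth monotone vector fields. We use this to move all the information about the data into one coordinate, and then to erase that coordinate.

**Theory**: Let $S=\int_0^T\sigma^2(t)e^{-2\int_0^tr}\,dt$, let $P(x,\cdot)$ be the law of $X_T$ given $X_0=x$, and let $\Phi$ be the standard normal distribution function. Taking the infimum over drifts satisfying (1.1), we prove
$$
\inf_b\ \sup_{|x|,|x'|\le R}d_{TV}\big(P(x,\cdot),P(x',\cdot)\big)=
\begin{cases}2\Phi(R/\sqrt S)-1,&d=1,\\ 0,&d\ge2.\end{cases}
$$
For $d\ge2$ and $\kappa$-strongly log-concave data with a given bound on the second moment, we obtain CDPMs with any rate $r$ that satisfy
$$
W_2^2\le\underbrace{e^{-T}}_{\text{initialization error}}+\underbrace{\kappa^{-1}(\text{score mismatch})^2\,(1-e^{-T})}_{\text{score error}}.
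$$
We also prove that forgetting is impossible, in every dimension, once $r$ dominates the Lipschitz constant of the score.

**Limitations**: The construction is an existence result. Its drift has very large derivatives, and we make no claim about its discretization or its practical use.

**Literature review.** The closest work is [19]. Linear designs are rescalings of one another [9], and for Gaussian data the propagated initialization error does not depend on the rescaling [7, Appendix A.3]. Forgetting for the *backward* chain is studied in [18]. Lower bounds on the convergence of nonlinear forward processes appear in [3], under a growth condition on the drift. We know of no earlier result on the least memory compatible with (1.1).

The entropic Kneser–Poulsen theorem [1] treats one expansion followed by one addition of noise. Theorem 1 below shows that its consequence for channel capacity fails when expansions and noise alternate. Expanding maps of compact manifolds do lose memory [14], but they are many-to-one, whereas our flows are diffeomorphisms of $\mathbb R^d$. A contrast between dimensions one and two also occurs for the recurrence of random walks among adaptively increasing conductances [2].

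The supporting arguments draw on known ideas. The passage from Theorem 1 to a sampling bound uses Girsanov's theorem and Talagrand's inequality, as in [4, 11]. The one-dimensional bounds use variation diminishing [8], in the spirit of Lehmann's comparison of experiments [12]. Theorem 6(i) extends a Rayleigh quotient computation of Klartag and Putterman [10], who treat zero drift and log-concave data.

Section 2 fixes the setting. Section 3 states the main results, and Section 4 relates the bias to the regularity of the score. Section 5 concludes. The proofs are in the appendix.

## 2. Background on contractive diffusion models

### 2.1. Forward and backward SDEs

Fix $T>0$ and smooth functions $\sigma:[0,T]\to(0,\infty)$ and $r:[0,T]\to\mathbb R$. A drift $b$ is **$r$-admissible** if it is smooth, its $x$-derivatives of each order $\ge1$ are bounded, and (1.1) holds. The forward process is
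$$
dX_t=b(t,X_t)\,dt+\sigma(t)\,dB_t,\qquad X_0\sim p_{\rm data}, \tag{2.1}
$$
where $p_{\rm data}$ always has a finite second moment. We write $p(t,\cdot)$ for the density of $X_t$. The kernel $P(x,\cdot)$ has a positive, bounded, continuous density $P(x,y)$.

Given a matched score $s_\theta$ and a prior $p_{\rm noise}$, the sampler is
$$
d\overline X_t=\big(-b+\sigma^2s_\theta\big)(T-t,\overline X_t)\,dt+\sigma(T-t)\,d\overline B_t,\qquad \overline X_0\sim p_{\rm noise}. \tag{2.2}
$$
With the exact score $s_\theta=\nabla\log p$, the law of $\overline X_T$ given $\overline X_0=y$ is the posterior, which is proportional to $P(x,y)\,p_{\rm data}(dx)$ [5].

### 2.2. Memory and bias

The *memory* of a design on the ball of radius $R$ is
$$
\mathcal M_R(b)=\sup_{|x|,|x'|\le R}d_{TV}\big(P(x,\cdot),P(x',\cdot)\big).
$$
For lower bounds on the sampling error we use two Gaussian targets. Fix $\kappa>0$ and $m\in\mathbb R^d\setminus\{0\}$. Let $\overline X^\pm$ be the exact-score samplers for $p^\pm=\mathcal N(\pm m,\kappa^{-1}I)$, started from the same prior. The *bias* is
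$$
\mathcal B(b,p_{\rm noise})=\max_\pm W_2\big(p^\pm,\overline X_T^\pm\big).
$$

### 2.3. Linear designs

Let $f(t)=e^{\int_0^tr}$. If $b(t,x)=r(t)x$, then $X_T/f(T)=X_0+\mathcal N(0,SI)$, with $S$ as in Table 1.

| SDE | $r(t)$ | $\sigma^2(t)$ | $S$ |
|---|---|---|---|
| VP | $-\beta(t)/2$ | $\beta(t)$ | $e^{\int_0^T\beta}-1$ |
| Contractive OU | $\theta$ | $\sigma^2$ | $\frac{\sigma^2}{2\theta}(1-e^{-2\theta T})$ |
| Contractive VP | $\beta(t)/2$ | $\beta(t)$ | $1-e^{-\int_0^T\beta}$ |

*Table 1. The effective noise level. For the contractive models it is bounded in $T$.*

For the linear drift,
$$
\mathcal M_R=2\Phi(R/\sqrt S)-1,\qquad \min_{p_{\rm noise}}\mathcal B=\frac{|m|}{1+\kappa S}. \tag{2.3}
$$
To see the second identity, note that the two posterior means differ by $2m\kappa S/(1+\kappa S)$ for every $y$. This gives the lower bound, and the prior $\mathcal N(0,f^2(T)(S+\kappa^{-1})I)$ attains it.

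## 3. Theory for the initialization bias

### 3.1. Dimension two and higher

Our main result is that (1.1) imposes no memory when $d\ge2$.

**Theorem 1.** *Let $d\ge2$. For all $r,\sigma,T$ and all $R,\delta>0$, there is an $r$-admissible drift $b$, equal to $r(t)x$ for $t$ near $0$, such that*
$$
\mathcal M_R(b)\le\delta .
$$

The proof is in Appendices A and B. Under this drift, two solutions driven by the same noise separate at rate at least $r$. Their terminal laws nevertheless almost coincide, however weak the noise and however large $R$.

To turn this into a sampling bound, we use the score matching condition of [19, Assumption 1(3)].

**Assumption 2.** *Equation (2.2) has a continuous solution on $[0,T]$, and*
$$
\mathbb E\big|s_\theta(t,\overline X_{T-t})-\nabla\log p(t,\overline X_{T-t})\big|^2\le\varepsilon^2\quad\text{for all } t\in(0,T].
$$

**Theorem 3.** *Let $d\ge2$, let $\delta>0$, and let $\mathcal P$ be a tight family of data distributions. There are an $r$-admissible drift and a prior such that*
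$$
\mathrm{KL}\big(p_{\rm noise}\,\|\,p(T,\cdot)\big)\le\delta\quad\text{for every }p_{\rm data}\in\mathcal P. \tag{3.1}
$$
*If $p_{\rm data}\in\mathcal P$ is $\kappa$-strongly log-concave and Assumption 2 holds, then*
$$
W_2^2(p_{\rm data},\overline X_T)\le\frac{2\delta}{\kappa}+\frac{\varepsilon^2}{\kappa}\int_0^T\sigma^2(t)\,dt. \tag{3.2}
$$

The proof is in Appendix C. Taking $\sigma^2(t)=e^{-t}$ and $\delta=\kappa e^{-T}/2$ gives the bound in the introduction. As in [19, Theorem 3], the score term is then bounded in $T$, and now the initialization term tends to zero. Here the control of the score term comes from Girsanov's theorem and does not use contraction. Taking $\mathcal P=\{p^+,p^-\}$ and $\varepsilon=0$ shows that $\inf\mathcal B=0$ for every $r$, $\sigma$ and $T$.

### 3.2. Dimension one

On the line, (2.3) is essentially the best possible.

**Theorem 4.** *Let $d=1$ and let $b$ be $r$-admissible.*

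*(i) For every $R>0$, we have $\mathcal M_R(b)\ge2\Phi(R/\sqrt S)-1$.*

*(ii) For every prior,*
$$
\mathcal B(b,p_{\rm noise})\ge\frac{|m|}{1+\kappa S}-\frac2{\sqrt\kappa}.
$$

The proof is in Appendix D. By (2.3), part (i) is exact, and so is the coefficient of $|m|$ in part (ii). For example, with the rate and noise schedule of contractive VP and data of unit variance, every drift and every prior have bias at least $|m|/2-2$, at every horizon.

## 4. Connections between the bias and the regularity of the score

Besides the definition (1.1), the paper [19] uses a stronger, quantitative condition. It involves the following assumption.

**Assumption 5.** *For every $t\in[0,T]$, the density $p(t,\cdot)$ is positive and $\nabla\log p(t,\cdot)$ is $L$-Lipschitz.*

Condition (3.5) of [19] implies $r\ge(L+\alpha)\sigma^2$ for some $\alpha>0$, which makes the whole backward drift contractive. This stronger condition does force memory, for all drifts and in all dimensions.

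**Theorem 6.** *Let $d\ge1$ and let $b$ be $r$-admissible.*

*(i) Under Assumption 5, every unit vector $u$ satisfies*
$$
\frac{\operatorname{Var}\big(\mathbb E[u\cdot X_0\mid X_T]\big)}{\operatorname{Var}(u\cdot X_0)}\ge\exp\left(-L\int_0^T\sigma^2(t)\,e^{\int_0^t(L\sigma^2-2r)}\,dt\right). \tag{4.1}
$$
*In particular, the ratio is at least $1/e$ if $r\ge L\sigma^2$.*

*(ii) If Assumption 5 holds for both $p^+$ and $p^-$, and $r\ge(L+\alpha)\sigma^2$ with $\alpha>0$, then every prior has*
$$
\mathcal B(b,p_{\rm noise})\ge|m|\Big(1-\frac\kappa{2\alpha}\Big).
$$

The proof is in Appendix E. Part (ii) is informative only when $\alpha>\kappa/2$. The right side of (4.1) stays bounded away from zero in $T$ as soon as $\inf_t r/\sigma^2>L/2$.

Now fix the data, $r$, $\sigma$ and $T$, and take the drifts of Theorem 1 with $R\to\infty$ and $\delta\to0$. The law of $(X_0,X_T)$ approaches the product of its marginals in total variation, so the left side of (4.1) tends to zero. Hence $L\to\infty$. The same holds for any other sequence of designs that forgets.

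## 5. Conclusion

A repelling forward drift forces an initialization bias in dimension one, where the linear models of [19] are essentially optimal. It forces none in higher dimensions. There the obstruction comes from combining repulsion with a Lipschitz score.

Three questions remain. First, our drift depends on time and is not a gradient, and we do not know whether Theorem 1 holds for autonomous or gradient drifts. Second, we have not determined the least Lipschitz constant of a drift that achieves a given memory. Third, it is open whether a bound like Theorem 6(ii) holds for every $\alpha>0$.

## Appendix

### A. Monotone flows

We call a $0$-admissible field **monotone**. For a square matrix, $A\succeq0$ means that $\xi\cdot A\xi\ge0$ for all $\xi$.

Put $s(t)=\int_0^t\sigma^2/f^2$. The formula
$$
b(t,x)=r(t)x+f(t)s'(t)\,a\big(s(t),x/f(t)\big)
$$
is a bijection between $r$-admissible drifts $b$ on $[0,T]$ and monotone drifts $a$ on $[0,S]$. The process $Y_{s(t)}=X_t/f(t)$ solves
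$$
dY_s=a(s,Y_s)\,ds+dW_s,\qquad Y_0=X_0. \tag{A.1}
$$
Rescaling the terminal state changes neither the memory nor the family of posteriors. So it suffices to prove Theorems 1 and 4 for (A.1).

A **kick** is the time-one map of $\dot x=v(t,x)$ for a monotone field $v$. After reparametrizing time, we may take $v$ to vanish near $t=0$ and $t=1$. Hence compositions of kicks are kicks. Translations and rotations are kicks.

A **chain** with kicks $\phi_1,\dots,\phi_k$ and durations $s_1,\dots,s_k>0$ is the recursion $y_i=\phi_i(y_{i-1})+\mathcal N(0,s_iI)$, with independent noises.

**Lemma 7.** *Let $\Pi(x,\cdot)$ be the terminal law of a chain of total duration $S$ started at $x$. For every $\eta>0$, there is a monotone drift for which (A.1) satisfies $\sup_xd_{TV}(P(x,\cdot),\Pi(x,\cdot))\le\eta$. If $\phi_1=\mathrm{id}$, the drift can be taken to vanish near time $0$.*

*Proof.* Uniform total variation errors add under composition of kernels, so assume $k=1$. Let $v$ generate $\phi_1$, with $v=0$ if $\phi_1=\mathrm{id}$. Set $a(t,x)=\tau^{-1}v(t/\tau,x)$ for $t\le\tau$, and $a=0$ afterwards. Grönwall's inequality gives
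$$
|Y_\tau-\phi_1(x)|\le e^{\operatorname{Lip}(v)}\sup_{t\le\tau}|W_t|.
$$
Given $Y_\tau$, the terminal law is $\mathcal N(Y_\tau,(s_1-\tau)I)$. Its distance from $\mathcal N(\phi_1(x),s_1I)$ is at most $|Y_\tau-\phi_1(x)|/\sqrt{s_1-\tau}+o(1)$ as $\tau\to0$, where the $o(1)$ does not depend on $x$. Take expectations and let $\tau\to0$. ∎

Part (c) of the next lemma is the measurement and feedback step.

**Lemma 8.**

*(a) If $g$ is a time-independent monotone field, then $\mathrm{id}+g$ is a kick.*

*(b) Let $v(t,x)$ be smooth, with $\nabla v\succeq0$ for $t\in[0,1]$ and $x$ in a neighborhood of a closed ball. Then $v$ agrees on that ball with a monotone field.*

*(c) Let $c_1,\dots,c_N$ be distinct points. Let $K_j$ be a compact subset of the open Voronoi cell of $c_j$, and let $\phi_j$ be a kick. For every sufficiently large $\lambda$, there is a kick that equals $\lambda c_j+\phi_j$ on $K_j$ for all $j$.*

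*Proof.* (a) The maps $\phi_t=\mathrm{id}+tg$ are strongly monotone, so they are diffeomorphisms with $1$-Lipschitz inverses. They form the flow of $g\circ\phi_t^{-1}$. This field has bounded derivatives, and it is monotone because $(g(x)-g(x'))\cdot(\phi_t(x)-\phi_t(x'))\ge0$.

(b) Let the ball be $\{|x|\le\ell\}$, and let the neighborhood contain $\{|x|\le\ell+3\iota\}$. Choose smooth nonincreasing cutoffs $\chi$ and $\tilde\chi$ that fall from $1$ to $0$ on $[\ell,\ell+\iota]$ and on $[\ell+2\iota,\ell+3\iota]$ respectively. Consider
$$
\tilde\chi(|x|)\,v(t,x)+\Lambda\big(1-\chi(|x|)\big)x .
$$
The Jacobian of the second term is $\Lambda\big[(1-\chi)I-\chi'xx^\top/|x|\big]\succeq0$, and it equals $\Lambda I$ for $|x|\ge\ell+\iota$. The Jacobian of the first term is bounded, and it is $\succeq0$ for $|x|\le\ell+2\iota$. So the sum is monotone for large $\Lambda$.

(c) Let $U$ be a mollification of the convex function $\max_j(c_j\cdot x-|c_j|^2/2)$, fine enough that $\nabla U=c_j$ on $K_j$. By (a), the map $\mathrm{id}+\lambda_0\nabla U$ is a kick for every $\lambda_0>0$. It sends $x\in K_j$ to $\lambda_0c_j+x$.

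Let $v_j$ generate $\phi_j$. Choose $\ell$ so that, for all $j$, the trajectories of $v_j$ from $K_j$ stay in $\{|x|\le\ell\}$. Take $\lambda_0$ with $\lambda_0|c_i-c_j|>2(\ell+3)$ for $i\ne j$. With the cutoffs of (b) for $\iota=1$, and with $z_j=x-\lambda_0e^{\Lambda t}c_j$, define
$$
v(t,x)=\Lambda x+\sum_j\Big[\tilde\chi(|z_j|)\,v_j(t,z_j)-\Lambda\chi(|z_j|)\,z_j\Big].
$$
The summands have disjoint supports, so the computation in (b) shows that $v$ is monotone for all large $\Lambda$. Where $|z_j|\le\ell$, the equation $\dot x=v$ reads $\dot z_j=v_j(t,z_j)$. The composition of the two kicks therefore has the required form, with $\lambda=\lambda_0e^\Lambda$. ∎

Write $x=(x_1,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$. A kick can move most of a ball into a thin tube around the first axis.

**Lemma 9.** *For every closed ball $B$ and every $\eta>0$, there are a compact set $K\subset B$ with $\operatorname{Leb}(B\setminus K)\le\eta$ and a kick $\phi$ with $|\phi(x)^\perp|\le\eta$ on $K$.*

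*Proof.* Take a finite $\eta/2$-net $(c_j)$ of $B$ with distinct first coordinates. Choose compact sets $K_j\subset B$ in the open Voronoi cells, so that their union $K$ misses a volume of at most $\eta$.

By Lemma 8(c), some kick translates each $K_j$ by $\lambda c_j$. For large $\lambda$, the translated sets project into disjoint compact intervals $I_j$ of the first axis. Let $u:\mathbb R\to\mathbb R^{d-1}$ be smooth and compactly supported, with $u=(1+\lambda)c_j^\perp$ on $I_j$. The field $g(x)=(\Lambda x_1,\ x^\perp-2u(x_1))$ satisfies
$$
\xi\cdot\nabla g\,\xi=\Lambda\xi_1^2-2\xi_1\,u'\cdot\xi^\perp+|\xi^\perp|^2\ge0
$$
when $\Lambda\ge\sup|u'|^2$. Follow the translation by the kick $\mathrm{id}+g$. The image of $x\in K_j$ then has transverse part $2(x-c_j)^\perp$, whose norm is at most $\eta$. ∎

We identify $\mathbb R^2$ with $\mathbb C$. A kick can shorten all radii in a sector, provided that it widens the sector.

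**Lemma 10.** *Let $0<\rho_-<\rho_+$. There is $h_0>0$ with the following property. Let $0<h\le h_0$, let $I\subset[-\frac\pi4,\frac\pi4]$ be a compact interval, and let $\Theta:I\to[-\frac\pi4,\frac\pi4]$ be smooth with $\Theta'>2$. Then some kick of the plane satisfies*
$$
\rho e^{i\vartheta}\mapsto(\rho-h)e^{i\Theta(\vartheta)}\qquad\text{for }\rho\in[\rho_-,\rho_+],\ \vartheta\in I .
$$

*Proof.* The compact set $\Sigma=\{\rho e^{i\vartheta}:\rho_-/2\le\rho\le\rho_+,\ |\vartheta|\le\pi/4\}$ lies in a closed disc $B$ contained in the open right half-plane. Choose $h_0\le\rho_-/2$ with $2h_0<\operatorname{dist}(0,B)$.

Extend $\Theta$ smoothly to $\mathbb R$ with $\Theta'\ge2$. Put $\Theta_t=(1-t)\,\mathrm{id}+t\Theta$ and $\omega_t=(\Theta-\mathrm{id})\circ\Theta_t^{-1}$. Then
$$
\omega_t'\circ\Theta_t=\frac{\Theta'-1}{1-t+t\Theta'}\ge\frac12 .
$$
In the orthonormal polar frame $(e_\rho,e_\vartheta)$, consider the field $v=-h\,e_\rho+\rho\,\omega_t(\vartheta)\,e_\vartheta$. The symmetric part of $\nabla v$ has diagonal entries
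$$
\partial_\rho v_\rho=0\qquad\text{and}\qquad\frac{\partial_\vartheta v_\vartheta+v_\rho}{\rho}=\omega_t'-\frac h\rho .
$$
Its off-diagonal entry is $\frac12\big(\rho^{-1}\partial_\vartheta v_\rho+\partial_\rho v_\vartheta-v_\vartheta/\rho\big)=0$. Thus $\nabla v\succeq0$ near $B$, and Lemma 8(b) applies. The trajectories $(\rho-th)e^{i\Theta_t(\vartheta)}$ from the stated points remain in $\Sigma\subset B$. ∎

### B. Proof of Theorem 1

We first study the radius. Given $V,\tau>0$ and an integer $n\ge1$, put $\Delta=\tau/n$, $h=V\Delta$ and $t_k=k\Delta$. The *kicked Bessel process* $\rho$ jumps down by $h$ at each of the times $t_0,\dots,t_n$. Between these times it follows $d\rho=dt/(2\rho)+dW$. It is killed if a jump takes it out of $(0,\infty)$.

**Lemma 11.** *Let $\bar\rho\ge1$ and $s,\eta>0$. There are $V>0$, $\tau\in(0,s]$ and $0<\rho_-<\rho_+$ such that, for all large $n$ and all initial values $\rho_{0-}\in[1,\bar\rho]$, the event*
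$$
\mathcal G=\big\{\rho_{t-},\rho_t\in[\rho_-,\rho_+]\text{ for all }t\in[0,\tau],\ \text{ and }\rho_\tau\le\eta\big\}
$$
*has probability at least $1-\eta$.*

*Proof.* Let $\xi^z$ solve $d\xi=\big(\frac1{2\xi}-V\big)dt+dW$ with $\xi_0=z$. By Girsanov's theorem, its law on $[0,s]$ is equivalent to that of the two-dimensional Bessel process, so it stays positive. By pathwise uniqueness, it is nondecreasing in $z$.

Since $d\xi^2=(2-2V\xi)\,dt+2\xi\,dW$, we have
$$
2V\int_0^s\mathbb E\,\xi_t^{\bar\rho}\,dt\le\bar\rho^2+2s .
$$
For large $V$ there is therefore $\tau\in(0,s]$ with $\mathbb E\,\xi_\tau^{\bar\rho}\le\eta^2/4$. By Markov's inequality and the continuity of paths, we can choose $\rho_\pm$ such that, with probability at least $1-\eta$,
$$
\xi_\tau^{\bar\rho}\le\eta/2,\qquad\min_{[0,\tau]}\xi^1\ge2\rho_-,\qquad\max_{[0,\tau]}\xi^{\bar\rho}\le\rho_+-1. \tag{B.1}
$$

Drive $\rho$ by the same $W$, and let $\xi=\xi^z$ with $z=\rho_{0-}$. Up to and including any killing time, $\rho_t-\xi_t=E_t-g_t$, where
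$$
E_t=\int_0^t\Big(\frac1{2\rho_u}-\frac1{2\xi_u}\Big)du,\qquad g_t=h\big(\lfloor t/\Delta\rfloor+1\big)-Vt\in[0,h].
$$
Whenever $E_t>h$, we have $\rho_t>\xi_t$, so $E$ decreases. Whenever $E_t<0$, we have $\rho_t<\xi_t$, so $E$ increases. Hence $0\le E_t\le h$ and $|\rho_t-\xi_t|\le h$. If $h\le\min(\rho_-,1,\eta/2)$, then (B.1) rules out killing and implies $\mathcal G$. ∎

The next lemma erases one coordinate. Write $\gamma_s$ for the density of $\mathcal N(0,s)$ on $\mathbb R$.

**Lemma 12.** *Let $M,s,\eta>0$. There are a planar chain of total duration $2s$ and a probability measure $\nu$ with the following property. For every $\mu\in[-M,M]$, the chain started from $\mathcal N((\mu,0),sI)$ ends within $(7+s^{-1/2})\eta$ of $\nu$ in total variation.*

*Proof.* There are five steps. The parameters are chosen in the order $D$, $(V,\tau,\rho_\pm)$, $n$, $N$. None of them depends on $\mu$.

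**Step 1. Polar coordinates.** Translate by $(D,0)$, and write the resulting point as $\rho e^{i\vartheta}$ with $|\vartheta|<\pi$. On its range, the pair $(u,w)=(\rho-D,D\vartheta)$ has density
$$
\Big(1+\frac uD\Big)\,\gamma_s\Big((D+u)\cos\frac wD-D-\mu\Big)\,\gamma_s\Big((D+u)\sin\frac wD\Big).
$$
As $D\to\infty$, this tends pointwise to $\gamma_s(u-\mu)\gamma_s(w)$, also along convergent sequences of $\mu$. By Scheffé's lemma and compactness, the convergence holds in total variation, uniformly for $|\mu|\le M$.

Fix a large $D$. At a cost of $\eta$ in total variation, we may assume that the initial radius lies in $[1,2D]$, and that the initial angle is an independent variable $A_0\sim\mathcal N(0,s/D^2)$. Apply Lemma 11 with $\bar\rho=2D$.

**Step 2. An auxiliary process.** Let $N\ge4$. Every angle $A$ can be written uniquely as $2\pi J/N+U$ modulo $2\pi$, with a *sector* $J\in\{1,\dots,N\}$ and an *offset* $U\in[-\pi/N,\pi/N)$. Put
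$$
\beta=n^{-1/8},\qquad\Theta(u)=\beta\,\Phi^{-1}\Big(\frac12+\frac{Nu}{2\pi}\Big).
$$
Then $\Theta$ maps a uniform offset to an $\mathcal N(0,\beta^2)$ variable, and $\Theta'\ge\beta N/\sqrt{2\pi}$.

Define a process $Z$ that starts from the point in Step 1 and moves as a planar Brownian motion between the times $t_k$. At time $t_k$ it jumps from $\rho e^{iA_k}$ to $(\rho-h)e^{i\Theta(U_k)}$, where $J_k$ and $U_k$ denote the sector and offset of $A_k$. It is killed if $\rho\le h$.

We use the skew-product decomposition [16, Chapter V, §2]. The modulus of planar Brownian motion is a two-dimensional Bessel process, and its angle is an independent Brownian motion run with the clock $\int\rho^{-2}dt$. The jumps of $|Z|$ do not involve the angle, so $|Z|$ is the kicked Bessel process. Conditionally on its whole path, we still have $A_0\sim\mathcal N(0,s/D^2)$, and
$$
A_k=\Theta(U_{k-1})+\sqrt{a_k}\,G_k,\qquad a_k=\int_{t_{k-1}}^{t_k}|Z_t|^{-2}\,dt,\qquad1\le k\le n, \tag{B.2}
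$$
where the $G_k$ are standard Gaussians, independent of each other and of $A_0$. On $\mathcal G$, we have $\Delta/\rho_+^2\le a_k\le\Delta/\rho_-^2$.

**Step 3. The sectors reveal almost nothing.** Condition on a radial path in $\mathcal G$.

Replacing a density $g$ by its averages over intervals of length $2\pi/N$ changes it by at most $(2\pi/N)\|g'\|_1$ in $L^1$. A Gaussian density of variance $\varsigma^2$ has $\|g'\|_1\le1/\varsigma$. So, given the past, we can replace $U_k$ by a fresh uniform variable, keeping $J_k$, at a cost of $\pi/(N\varsigma_0)$ in total variation. Here $\varsigma_0=\min(\sqrt s/D,\sqrt\Delta/\rho_+)$. Doing this for $k=0,\dots,n$ costs at most
$$
\frac{(n+1)\pi}{N\varsigma_0}. \tag{B.3}
$$

In the modified sequence, the variables $\Theta(U_k)$ are independent $\mathcal N(0,\beta^2)$. The probability that one of them leaves $[-\frac\pi4,\frac\pi4]$ is at most
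$$
2(n+1)\exp\big(-\pi^2n^{1/4}/32\big). \tag{B.4}
$$
Moreover, by (B.2), the modified sectors are independent, and for $k\ge1$ the sector $J_k$ is that of an $\mathcal N(0,\beta^2+a_k)$ angle.

Let $Q$ be the law of the sectors of $n+1$ independent angles, the first $\mathcal N(0,s/D^2)$ and the others $\mathcal N(0,\beta^2)$. It depends neither on the radial path nor on $\mu$. We have
$$
\mathrm{KL}\big(\mathcal N(0,\beta^2+a)\,\|\,\mathcal N(0,\beta^2)\big)=\frac12\Big(\frac a{\beta^2}-\log\Big(1+\frac a{\beta^2}\Big)\Big)\le\frac{a^2}{4\beta^4}.
$$
By data processing and Pinsker's inequality, the law of the modified word $(J_0,\dots,J_n)$ differs from $Q$ by at most
$$
\Big(\frac{n\Delta^2}{8\rho_-^4\beta^4}\Big)^{1/2}=\frac{\tau}{\sqrt8\,\rho_-^2}\,n^{-1/4}. \tag{B.5}
$$

Choose $n$ so that Lemma 11 applies, $h\le h_0$ in Lemma 10, and (B.4) and (B.5) are at most $\eta$. Then choose $N$ so that (B.3) is at most $\eta$ and $\Theta'>2$.

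We now return to the original process and remove the conditioning. The event
$$
\mathcal E=\mathcal G\cap\big\{|\Theta(U_k)|\le\pi/4\text{ for all }k\big\}
$$
and the word $J=(J_0,\dots,J_n)$, defined arbitrarily if $Z$ is killed, satisfy
$$
\mathbb P(\mathcal E)\ge1-3\eta,\qquad d_{TV}(\operatorname{Law}(J),Q)\le3\eta. \tag{B.6}
$$

**Step 4. Realization by kicks.** The set $I=\{u:|\Theta(u)|\le\pi/4\}$ is a compact subinterval of $(-\pi/N,\pi/N)$. With $\zeta_j=e^{2\pi ij/N}$, the set
$$
K_j=\{\rho\,\zeta_je^{iu}:\rho\in[\rho_-,\rho_+],\ u\in I\}
$$
is compact and lies in the open Voronoi cell of $\zeta_j$. Let $\phi_j$ be the rotation by $\zeta_j^{-1}$ followed by the kick of Lemma 10. Lemma 8(c) gives a single kick $\psi$ such that
$$
\psi(\rho\,\zeta_je^{iu})=\lambda\zeta_j+(\rho-h)e^{i\Theta(u)}\quad\text{on each }K_j .
$$
We take $\lambda$ so large that the points $\lambda\zeta_j$ are more than $2\rho_+$ apart.

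Next we define, by induction, a center $c_w$ for each word $w$ of length at most $n+1$. Start with $c_\emptyset=0$. Suppose that the centers of the words of length $k$ are more than $2\rho_+$ apart. The closed discs of radius $\rho_+$ around them then lie in their open Voronoi cells. By Lemma 8(c), there is a kick $\Psi_k$ such that, for all these words,
$$
\Psi_k(c_w+z)=\lambda_kc_w+\psi(z)\qquad\text{for }|z|\le\rho_+ .
$$
Put $c_{wj}=\lambda_kc_w+\lambda\zeta_j$. For large $\lambda_k$, the new centers are again more than $2\rho_+$ apart.

Our chain has the kicks $\Psi_0,\dots,\Psi_n$, the first preceded by the translation of Step 1. Its durations are $\Delta,\dots,\Delta,2s-\tau$, which sum to $2s$. Drive its first $n$ steps by the Brownian increments of $Z$. By induction, on $\mathcal E$ its position just after $\Psi_k$ is $c_{J_0\cdots J_k}+Z_{t_k}$.

**Step 5. The terminal law.** On $\mathcal E$, the chain ends at $c_J+Z_\tau+G$, where $|Z_\tau|\le\eta$ and $G\sim\mathcal N(0,(2s-\tau)I)$ is independent of $Z$. Since $2s-\tau\ge s$, its terminal law is within $3\eta+\eta/\sqrt s$ of the law of $c_J+G$. By (B.6), the latter is within $3\eta$ of
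$$
\nu=\sum_wQ(w)\,\mathcal N\big(c_w,(2s-\tau)I\big).
$$
Adding the cost $\eta$ of Step 1 proves the lemma. ∎

*Proof of Theorem 1.* Let $s=S/4$ and $\eta>0$. Below, $C$ denotes constants that depend only on $s$ and $d$. We build a chain in three stages, started from any $x$ with $|x|\le R$.

The first stage is the identity, with duration $s$. Choose a ball $B$ that contains the resulting point with probability at least $1-\eta$, for all such $x$. Take $K$ and $\phi$ from Lemma 9. The density of the point is at most $(2\pi s)^{-d/2}$, so it lies in $K$ with probability at least $1-C\eta$.

The second stage is $\phi$, with duration $s$. The resulting law is within $C\eta$ of a mixture of the laws $\mathcal N((\mu,0,\dots,0),sI)$ with $|\mu|\le M:=\max_K|\phi|$.

The third stage is the chain of Lemma 12 in the first two coordinates, with its kicks extended by the identity in the others. The terminal law is within $C\eta$ of $\nu\otimes\mathcal N(0,3sI_{d-2})$, which does not depend on $x$.

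The total duration is $4s=S$. Lemma 7 now gives a monotone drift, vanishing near time $0$, with $\mathcal M_R\le C\eta$. Take $\eta=\delta/C$. ∎

### C. Proof of Theorem 3

Use the linear drift on $[0,T/2]$. The laws $p(T/2,\cdot)$, for $p_{\rm data}\in\mathcal P$, form a tight family. They are Gaussian mixtures with a common covariance, and at least half of the mixing mass lies in a fixed ball. Hence they all dominate $c\mu$, where $\mu$ is the uniform law on the unit ball and $c>0$ is a constant.

Choose $R\ge1$ so that all these laws give mass at most $c\delta/2$ to $\{|x|>R\}$. On $[T/2,T]$, use the drift of Theorem 1 with radius $R$ and accuracy $c\delta/2$. The two pieces join smoothly. Let $P'$ be the kernel of the second piece, and set $p_{\rm noise}=\mu P'$. Then
$$
g:=\frac{p_{\rm noise}}{p(T,\cdot)}\le\frac1c,\qquad d_{TV}\big(p_{\rm noise},p(T,\cdot)\big)\le c\delta .
$$
Since $g\log g\le c^{-1}(g-1)_+$, integration against $p(T,\cdot)$ gives (3.1).

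Now compare (2.2) with the true time reversal on $[0,T-t]$, for $t>0$. Girsanov's theorem, with the usual localization, and data processing give
$$
\mathrm{KL}\big(\operatorname{Law}(\overline X_{T-t})\,\|\,p(t,\cdot)\big)\le\delta+\frac{\varepsilon^2}2\int_0^T\sigma^2 .
$$
By lower semicontinuity of relative entropy, this also holds at $t=0$. A $\kappa$-strongly log-concave law $p$ satisfies $W_2^2(q,p)\le\frac2\kappa\mathrm{KL}(q\|p)$ for all $q$ [15]. This proves (3.2). ∎

### D. Proof of Theorem 4

We work with (A.1), and use the variation diminishing property of the Gaussian kernel [8, Chapter 5, Theorem 3.1]. For bounded continuous $g$, it says that $\gamma_\Delta*g$ has no more sign changes than $g$. If the two numbers are finite and equal, the signs occur in the same order.

The Euler scheme for (A.1) with step $\Delta$ is $y_{k+1}=\psi_k(y_k)+\mathcal N(0,\Delta)$, where $\psi_k(x)=x+\Delta\,a(k\Delta,x)$ satisfies $\psi_k'\ge1$. Its terminal value converges in law to $Y_S$. Its transition operator is a product of two kinds of operations: convolution with $\gamma_\Delta$, and precomposition with some $\psi_k$.

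*Proof of (i).* Let $\mathcal D_s$ be the class of continuous $u:\mathbb R\to(0,1)$ for which $\Phi^{-1}(u(x))-x/\sqrt s$ is nondecreasing. Equivalently, for every $c$, the function $u-\Phi((\cdot-c)/\sqrt s)$ never passes from positive to negative values.

Precomposition with $\psi_k$ preserves $\mathcal D_s$, by the first description. Convolution maps $\mathcal D_s$ into $\mathcal D_{s+\Delta}$, by the second description and variation diminishing. Also $\gamma_\Delta*1_{(y,\infty)}\in\mathcal D_\Delta$. Letting $\Delta\to0$, we find that $u(x)=P(x,(y,\infty))$ belongs to $\mathcal D_S$ for every $y$.

Choose $y$ so that $u(-R)=\Phi(-R/\sqrt S)$. Then $u(R)\ge\Phi(R/\sqrt S)$, which proves (i). ∎

Part (ii) concerns all priors, so it needs a bound on the likelihood at every terminal point.

**Lemma 13.** *For every $y$, there is $x_*$ such that $x\mapsto P(x,y)\,e^{(x-x_*)^2/(2S)}$ is nondecreasing on $(-\infty,x_*]$ and nonincreasing on $[x_*,\infty)$.*

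*Proof.* Let $\mathcal C_s$ be the class of positive $C^1$ functions $u$ that attain their maximum $M$ at a unique point $x_*$ and satisfy
$$
|u'|\ge u\sqrt{2\log(M/u)/s}. \tag{D.1}
$$
Such a function increases before $x_*$ and decreases after it. Integrating (D.1) gives
$$
u(x)\le Me^{-(x-x_*)^2/(2s)},\qquad\text{and hence}\qquad|(\log u)'(x)|\ge|x-x_*|/s. \tag{D.2}
$$
So $u$ has the monotonicity property in the lemma, with $s$ in place of $S$. Precomposition with $\psi_k$ clearly preserves $\mathcal C_s$.

We claim that $\tilde u=\gamma_\Delta*u$ belongs to $\mathcal C_{s+\Delta}$. By (D.2), $\tilde u$ attains a maximum $\tilde M\le M\sqrt{s/(s+\Delta)}$. Let $\tilde x$ be a maximizer, and let $x_0>\tilde x$ satisfy $\tilde u(x_0)<\tilde M$. For $\tilde A\in(\tilde u(x_0),\tilde M)$, choose $c<x_0$ so that
$$
\tilde G(x)=\tilde Ae^{-(x-c)^2/(2(s+\Delta))}
$$
equals $\tilde u$ at $x_0$. Then $\tilde G=\gamma_\Delta*G$, where $G(x)=Ae^{-(x-c)^2/(2s)}$ and $A=\tilde A\sqrt{(s+\Delta)/s}<M$.

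At any zero of $u-G$, inequality (D.1) gives $|u'|>G\sqrt{2\log(A/G)/s}=|G'|$. So $(u-G)'$ has the sign of $u'$ there. It follows that $u-G$, which is positive at $x_*$, has at most one zero on each side of $x_*$. By variation diminishing, $\tilde u-\tilde G$ cannot take the signs $+,-,+$ in this order.

The function $\tilde u-\tilde G$ is positive at $\tilde x$ and vanishes at $x_0>\tilde x$. Therefore
$$
\tilde u'(x_0)\le\tilde G'(x_0)=-\tilde u(x_0)\sqrt{2\log\big(\tilde A/\tilde u(x_0)\big)/(s+\Delta)} .
$$
Letting $\tilde A\uparrow\tilde M$ gives (D.1) for $\tilde u$ at $x_0$. The case $x_0<\tilde x$ is symmetric. If there were two maximizers, analyticity would give a point between them with $\tilde u<\tilde M$, and $\tilde u'$ would be both positive and negative there. This proves the claim.

Apply the transition operator of the Euler scheme to $\gamma_\iota(\cdot-y)\in\mathcal C_\iota$. Let $\Delta\to0$ and then $\iota\to0$. Both limits are pointwise, positive and continuous, and the second is $P(\cdot,y)$. The maximizers stay bounded in each limit, because $x_*\ge1$ implies $u(1)/u(0)\ge e^{(2x_*-1)/(2s)}$, and similarly for $x_*\le-1$. So the monotonicity property passes to the limit along a subsequence. ∎

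*Proof of (ii).* Fix $y$, and let $m'\in\{m,-m\}$. By Lemma 13, the posterior for the data $\mathcal N(m',\kappa^{-1})$ has density proportional to $\gamma_v(x-\mu)\,w(x)$. Here $w$ is unimodal with mode $x_*$, and
$$
v=\frac S{1+\kappa S}\le\frac1\kappa,\qquad\mu=m'-\frac{m'-x_*}{1+\kappa S}.
$$
Let $X$ have this law, and suppose that $m'\ge x_*$. Then $\mu\ge x_*$, so $w$ is nonincreasing on $[\mu,\infty)$. Chebyshev's association inequality gives $\mathbb E[(X-\mu)^2\mid X>\mu]\le v$, and hence $\mathbb E(X-\mu)_+^2\le v$. Since $m'-\mu\le|X-m'|+(X-\mu)_+$, we get
$$
\big(\mathbb E|X-m'|^2\big)^{1/2}\ge\frac{|m'-x_*|}{1+\kappa S}-\frac1{\sqrt\kappa}.
$$
The same holds for $m'<x_*$ by symmetry.

Add these inequalities for $m'=\pm m$, and use $|m-x_*|+|m+x_*|\ge2|m|$. Then integrate over the prior and apply Jensen's inequality. For one choice of sign,
$$
W_2\big(\delta_{\pm m},\overline X_T^\pm\big)\ge\frac{|m|}{1+\kappa S}-\frac1{\sqrt\kappa}.
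$$
Since $W_2(\delta_{\pm m},p^\pm)=\kappa^{-1/2}$, the triangle inequality finishes the proof. ∎

### E. Proof of Theorem 6

Put $H=\nabla^2\log p$ and $\bar b=-b+\sigma^2\nabla\log p$. The function $F(t,x)=\mathbb E[u\cdot X_0\mid X_t=x]$ is smooth for $t>0$ and solves
$$
\partial_tF=\bar b\cdot\nabla F+\tfrac12\sigma^2\Delta F. \tag{E.1}
$$
We have $\nabla\bar b\preceq(L\sigma^2-r)I$. So synchronous coupling of the backward process gives
$$
|\nabla F(t,x)|\le\exp\Big(\int_0^t(L\sigma^2-r)\Big). \tag{E.2}
$$

*Proof of (i).* All functions below are evaluated at $(t,X_t)$. Let $V(t)=\operatorname{Var}F$ and $D(t)=\mathbb E|\nabla F|^2$. Since $F$ is a martingale in reverse time, $V'=-\sigma^2D$. Also $V(0+)=V(0)=\operatorname{Var}(u\cdot X_0)$, because $X_t\to X_0$ in $L^2$. By (E.2), $\limsup_{t\downarrow0}D(t)\le1$.

Differentiate (E.1) in $x$. In reverse time, $\nabla F$ is a bounded semimartingale with bounded drift $-(\nabla\bar b)^\top\nabla F$ and diffusion coefficient $\sigma\nabla^2F$. Its martingale part is therefore square integrable. Itô's formula gives, for almost every $t$,
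$$
D'=-\sigma^2\,\mathbb E\|\nabla^2F\|_{HS}^2+2\,\mathbb E\big[\nabla F\cdot(\sigma^2H-\nabla b)\nabla F\big]. \tag{E.3}
$$

Let $\mathcal L=\Delta+\nabla\log p\cdot\nabla$. For a smooth compactly supported $g$, integration by parts gives
$$
\mathbb E|\nabla g|^2=-\mathbb E[(g-\mathbb Eg)\,\mathcal Lg],\qquad\mathbb E(\mathcal Lg)^2=\mathbb E\|\nabla^2g\|_{HS}^2-\mathbb E[\nabla g\cdot H\nabla g].
$$
Combine these identities by the Cauchy–Schwarz inequality, and apply the result to cutoffs of $F$. For almost every $t$, the functions $F$, $\nabla F$ and $\nabla^2F$ are square integrable, and $H$ is bounded. So we may pass to the limit and obtain
$$
D^2\le V\Big(\mathbb E\|\nabla^2F\|_{HS}^2-\mathbb E[\nabla F\cdot H\nabla F]\Big).
$$
Together with (E.3), this yields, as long as $V>0$,
$$
D'\le-\sigma^2\frac{D^2}V+(L\sigma^2-2r)D,\qquad\text{that is,}\qquad\Big(\frac DV\Big)'\le(L\sigma^2-2r)\frac DV .
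$$
Since $(\log V)'=-\sigma^2D/V$, it follows that $V$ never vanishes and that
$$
\log\frac{V(T)}{V(0)}\ge-\frac1{V(0)}\int_0^T\sigma^2(t)\,e^{\int_0^t(L\sigma^2-2r)}\,dt .
$$
The Cramér–Rao inequality gives
$$
\frac1{V(0)}\le\mathbb E(\partial_u\log p_{\rm data})^2=-\mathbb E\,\partial_u^2\log p_{\rm data}\le L,
$$
which proves (4.1). If $r\ge L\sigma^2$, the integral is at most $\int_0^T\sigma^2e^{-L\int_0^t\sigma^2}dt\le1/L$. ∎

*Proof of (ii).* Take $u=m/|m|$ and fix $y$. Let $\mathbb E^\pm$ denote expectation under the two posteriors given $X_T=y$. Put $\xi=u\cdot X_0$ and $\mu^\pm=\mathbb E^\pm\xi$.

Under either law, $\xi-\mu^\pm$ is the terminal value of a continuous martingale started at zero. By (E.2), its quadratic variation is at most
$$
\int_0^T\sigma^2(t)\,e^{-2\alpha\int_0^t\sigma^2}dt\le\frac1{2\alpha}.
$$
Hence $\mathbb E^\pm e^{\theta(\xi-\mu^\pm)}\le e^{\theta^2/(4\alpha)}$ for all real $\theta$.

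The density of the posterior for $p^+$ with respect to the posterior for $p^-$ is proportional to $e^{\theta\xi}$, with $\theta=2\kappa|m|$. Therefore
$$
1=\mathbb E^-e^{\theta\xi}\ \mathbb E^+e^{-\theta\xi}\le\exp\Big(\theta(\mu^--\mu^+)+\frac{\theta^2}{2\alpha}\Big),
$$
so $\mu^+-\mu^-\le\kappa|m|/\alpha$. Integrating over the prior gives
$$
u\cdot\big(\mathbb E\overline X_T^+-\mathbb E\overline X_T^-\big)\le\kappa|m|/\alpha .
$$
The target means differ by $2|m|$ in the direction $u$. One of the two samplers thus misses its target mean by at least $|m|(1-\kappa/(2\alpha))$, and $W_2$ is at least the distance between the means. ∎
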